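# Test-time Verification via Token-level Transport: Edits, Calls, & Exactness

Claude

*Autonomous unpublished manuscript*

**Abstract:** A test-time sampler turns a generator's draft into a sample from the policy induced by a verifier. Mukherjee et al. (2025) showed that, when any change to the draft costs one unit, optimal transport needs no more proposals than rejection sampling. We charge for each changed coordinate instead. For a generator with $n$ independent coordinates and a verifier with pass rate $s$, we give a sampler that outputs the optimal policy *exactly*. In expectation it changes $O(\sqrt{n\ln(e/s)})$ coordinates and makes $O(n/s)$ verifier calls. For fixed $s\le 1/2$ and a fixed nontrivial coverage budget, we prove that this edit cost requires $\Omega(n)$ calls in the worst case. The complexity is then $\Theta(n)$, with no logarithmic gap, whereas the best earlier exact method we know uses order $n^2$ calls. For the same fixed parameters, dividing the edits by $r\lesssim\sqrt n$ costs $r^2$ calls, up to one logarithmic factor.

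## 1 Motivations & Contributions

Mukherjee, Bullo, Basu and Gündüz (2025) describe test-time verification as transporting a generator to the best policy allowed by a $\chi^2$ coverage constraint. Their sequential maximal coupling (SMC) keeps the draft with the largest possible probability, yet it uses as many proposals on average as rejection sampling. In that framework, optimal transport is computationally free.

Their transport cost does not distinguish correcting one token from rewriting the whole response, and SMC starts afresh whenever it rejects. Concentration of measure shows that far less rewriting can suffice: with $n$ independent coordinates, about $\sqrt n$ changes are enough (Marton, 1986). This leads to our question:

> *How many verifier calls does it take to reach the optimal policy exactly, while changing only a small part of the draft?*

**I. Framework.** We keep the target policy of Mukherjee et al. and count changed coordinates. The generator is a product measure, and the verifier is an arbitrary black box, possibly randomized.

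**II. An exact sampler with linearly many calls.** *Sequential local repair* (SLR) reaches the edit cost of Marton's inequality, up to a constant, with $O(n/s)$ calls. For a deterministic verifier with known $s$, it is also a maximal coupling, like SMC.

**III. A matching lower bound.** For fixed pass rate and coverage, no adaptive sampler reaches this edit cost on all verifiers with $o(n)$ calls, even if a small total variation error is allowed. We also determine the trade-off at larger edit budgets, up to logarithmic factors.

| Method | Exact target | Edits | Calls |
|---|---|---|---|
| SMC (Mukherjee et al., 2025) | yes | $\Theta(n)$ | $O(1)$ |
| Etesami et al. (2020) | no | $O(\sqrt n)$ | $\mathrm{poly}(n)$ |
| Beigi et al. (2025) | yes | $O(\sqrt n)$ | order $n^2$ |
| SLR (Thm. 3.5) | yes | $O(\sqrt n)$ | $O(n)$ |
| Any sampler (Thm. 3.6) | even approximately | $O(\sqrt n)$ | $\Omega(n)$ |

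*Table 1: Worst-case costs on $n$ uniform bits, for fixed $s\le1/2$ and coverage $\beta>1$. Appendix A discusses the earlier work.*

## 2 Formulation: Verification with a Token-level Cost

Fix a prompt. Responses lie in a finite set $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_n$, and the generator $\mu$ is a product measure from which we can sample. The coordinates may be independently generated tokens. They may also be the independent random seeds used at the steps of an autoregressive decoder. In that case an edit overrides one seed, and the decoded text may change in more places.

**Verifier and target policy.** A verifier is a function $f:\mathcal Y\to[0,1]$. A call at $y$ accepts with probability $f(y)$, independently of other calls, and reveals nothing else. The pass rate is $s\triangleq\mathbb E_\mu f>0$. The verifier is *deterministic* if $f=\mathbf 1_{\mathcal S}$. For $\alpha\in(0,1]$, the target is
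$$\nu\triangleq(1-\alpha)\mu+\alpha f\mu/s .$$

For a deterministic verifier, put $\alpha=1\wedge\sqrt{(\beta-1)s/(1-s)}$. Then $\nu$ is the policy that maximizes the mass of $\mathcal S$ subject to $\mathbb E_\mu(d\nu/d\mu)^2\le\beta$. The smallest possible probability of changing the draft is $\mathrm{OTC}=\alpha(1-s)$ (Mukherjee et al., 2025, Theorem 2.1 and Lemma 3.1).

We let $\gamma$ be a known upper bound on $\mathbb E_\mu f^2/s^2$, and set $L\triangleq\ln(e\gamma)$. The value $\gamma=1/s$ is always valid.

**Metrics.** A sampler receives a draft $X\sim\mu$, calls the verifier adaptively at points of its choice, and returns $Z$. It is *exact* if $Z\sim\nu$. With $d$ the number of differing coordinates, define
$$\mathrm{Edit}\triangleq\mathbb E\,d(X,Z),\qquad \mathrm{Calls}\triangleq\mathbb E[\text{number of verifier calls}].$$

On uniform bits, SMC has $\mathrm{Edit}\ge n\cdot\mathrm{OTC}/2$. Indeed, it replaces a draw from $\mu(\cdot\mid\mathcal S^c)$ by an independent draw from $\mu(\cdot\mid\mathcal S)$, and the biases of any bit under these two laws have nonpositive product. Marton's inequality guarantees a coupling of cost at most $\alpha\sqrt{n\ln(1/s)/2}$. For $s\le1/2$, Hamming balls show that this order is best possible.

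**Notation.** The letters $c,C$ denote positive absolute constants. We write $g_\pm=\max(\pm g,0)$. Norms of functions on $\{\pm1\}^k$ refer to the uniform measure, and $|v|$ is the Euclidean norm of a vector.

## 3 Algorithms & Analyses: Local Repair and Its Limits

### 3.1 An Exact Sampling Algorithm: SLR

SLR repeats random local moves, designed so that the net probability flow into each response $y$ is $(f(y)-s)\mu(y)$. A standard lemma turns such a flow into an exact sampler.

**Lemma 3.1 (From Flows to Walks).** *Let $V$ be finite. Let $b^-,b^+:V\to[0,\infty)$ and $\Phi:V^2\to[0,\infty)$ satisfy*
$$b^-(x)+\sum_y\Phi(y,x)=b^+(x)+\sum_y\Phi(x,y)\triangleq W(x).$$
*Consider the walk that, at $x$, stops with probability $b^+(x)/W(x)$ and steps to $y$ with probability $\Phi(x,y)/W(x)$. Started from the measure $b^-$, it stops almost surely, its final position has measure $b^+$, and its expected occupation measure is at most $W$.*

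Transport along an explicitly known function requires no verifier calls.

**Lemma 3.2 (Transport in a Cube).** *If $g:\{\pm1\}^k\to\mathbb R$ has mean zero, there is a walk that flips one coordinate per step and carries the measure $2^{-k}g_-$ to $2^{-k}g_+$. Its expected length, integrated over the starting measure, is at most $\frac12\sqrt k\,\|g\|_2$.*

**Random cubes.** We cannot afford to learn $f$. Instead we write $f-s$ as a mixture of *linear* functions on random cubes, since one set of calls estimates all coefficients of a linear function together.

A *pattern* $P$ labels each coordinate as kept, paired or redrawn. Let $U$ be its set of paired coordinates, and $k=|U|$. Under $\mathbb P_\rho$ the labels are independent, with respective probabilities $\rho^2$, $2\rho(1-\rho)$ and $(1-\rho)^2$. For patterns with $k\ge1$, define the finite weight
$$\omega(P)\triangleq\int_0^1\mathbb P_\rho(P)\,\frac{d\rho}{\rho(1-\rho)} .$$
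Since $\mathbb E_\rho k=2n\rho(1-\rho)$, Jensen's inequality gives
$$\sum_P\omega(P)\,k=2n,\qquad \sum_P\omega(P)\sqrt k\le\pi\sqrt{2n}.\tag{1}$$

Given a response $x$ and a pattern $P$, draw $x'\sim\mu$ and a uniform $\sigma\in\{\pm1\}^U$. For each $\tau\in\{\pm1\}^U$ define two responses:

- The *candidate* $x^\tau$ equals $x'$ on $\{i\in U:\tau_i\ne\sigma_i\}$ and equals $x$ elsewhere. Thus $x^\sigma=x$.
- The *probe* $y^\tau$ is $x^\tau$ with the redrawn coordinates also taken from $x'$.

Put $F(\tau)=f(y^\tau)$, and let $a$ be the average of $F$. If $a>0$, let $p$ be the law on the cube proportional to $F$, and let $v$ be its mean. If $a=0$, set $v=0$.

**Lemma 3.3 (Linear Decomposition).** *For every $x$, with the expectation over $x'$ and $\sigma$,*
$$\sum_P\omega(P)\,\mathbb E\big[a\langle v,\sigma\rangle\big]=f(x)-s .$$

To drive a move, an estimate of $\langle v,\cdot\rangle$ must be bounded, because it becomes a probability. It must also be unbiased, because the output is to be exact. The next lemma achieves both at linear cost.

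**Lemma 3.4 (Bounded Unbiased Estimates).** *For each $k\ge1$ and $L\ge1$ there are finitely many rules, the $j$-th of which turns $N_j$ points of $\{\pm1\}^k$ into an odd function $g_j:\{\pm1\}^k\to[-B_j,B_j]$, such that $\sum_jB_j(1+N_j)\le Ck$. If the points are i.i.d. from a law with mean $v$ and relative entropy $\ell$ with respect to the uniform law, then for every $\sigma$*
$$\sum_j\mathbb E\,g_j(\sigma)=\langle v,\sigma\rangle,\qquad\text{and}\qquad \sum_j\mathbb E\|g_j\|_2\le C\,\frac{\ell^2+L^2}{L^{3/2}} .$$

**Sequential local repair (SLR, Algorithm 1).** Each round either tests the current response or attempts a move. A move draws a random cube and calls one probe. If that probe passes, the move collects $N_j$ passing probes and builds $g_j$. With probability $g_j(\sigma)_-/B_j$, it then follows the walk of Lemma 3.2 to another candidate.

**Theorem 3.5 (Exactness, Calls and Edits of SLR).** *There is an absolute constant $C_0\ge1$ such that the following holds for every product measure $\mu$, verifier $f$, weight $\alpha$ and integer $1\le m\le n$. SLR, run with the coordinates grouped into $m$ nearly equal blocks, is exact and satisfies*
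$$\mathrm{Calls}\le C_0\,\frac{\alpha m}{s},\qquad \mathrm{Edit}\le C_0\,\alpha n\sqrt{L/m}.$$
*It needs to know $\alpha$ and $\gamma$ but not $s$. In expectation it uses $\mathrm{poly}(n)/s$ arithmetic operations and draws from $\mu$.*

*If $f$ is deterministic and $s$ is known, a variant with the same guarantees also has $\mathbb P(Z\ne X)=\alpha(1-s)$.*

With an imperfect deterministic verifier, SLR has the same output law as SMC. It therefore obeys the coverage constraint and has the sub-optimality computed by Mukherjee et al. (2025, Theorem 3.6), in all three of their regimes.

### 3.2 A Lower Bound for All Samplers

Let $\mu$ be uniform on $\{\pm1\}^n$. We consider two classes of verifiers with pass rate $s$:

- $\mathcal V_{\rm det}$ consists of the deterministic ones, with $\gamma=1/s$.
- $\mathcal V_{\rm rand}$ consists of those with $\mathbb E_\mu f^2\le\frac54s^2$, with $\gamma=5/4$.

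The sampler knows $s$, $\alpha$ and the class, and has unlimited computation. In other words, it is a randomized decision tree.

**Theorem 3.6 (Calls Needed to Save Edits).** *Let $n$ exceed an absolute constant. Let $2^{-n/8}\le s\le\frac12$ with $s2^n$ an integer, let $\alpha\ge2^{-n/8}$, and let $400\le r\le\sqrt n$. Fix either class. Suppose that, on every verifier of the class, a sampler has $\mathrm{Edit}\le\alpha n/r$ and its output is within total variation $\alpha/100$ of $\nu$. Then on some verifier of the class,*
$$\mathrm{Calls}\ge c\,\frac{\alpha}{s}\cdot\frac{r^2}{\ln(e\sqrt n/r)} .$$

Let $Q^\star(r)$ be the infimum of worst-case Calls over exact samplers that have $\mathrm{Edit}\le\alpha n/r$ throughout the class. Taking $m=\lceil C_0^2r^2L\rceil$ in Theorem 3.5 gives the upper bound below.

**Corollary 3.7 (Calls versus Edits).** *Under the conditions of Theorem 3.6, for $400\le r\le r_{\max}\triangleq\sqrt{n/L}/C_0$,*
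$$c\,\frac\alpha s\cdot\frac{r^2}{\ln(e\sqrt n/r)}\;\le\;Q^\star(r)\;\le\;C\,\frac\alpha s\cdot r^2L .$$
*In particular, $Q^\star(r_{\max})=\Theta(\alpha n/s)$ for large $n$. The implied constants are absolute for $\mathcal V_{\rm rand}$, and depend only on $s$ for $\mathcal V_{\rm det}$.*

**Interpreting the results.** SMC makes about $1+\alpha/s$ calls and about $\alpha n$ edits. Saving a factor $r$ in edits costs about $\alpha r^2/s$ calls, all the way down to the scale set by concentration of measure.

The lower bound also applies to samplers that only promise coverage and small sub-optimality. Let $f=\mathbf 1_{\mathcal S}$ and $1<\beta\le1/s$. The optimal density $\eta^\star=1+\alpha(f/s-1)$ satisfies $\mathbb E_\mu(\eta^\star)^2=\beta$. Suppose an output density $\eta$ has $\mathbb E_\mu\eta^2\le\beta$ and gives $\mathcal S$ mass $\nu(\mathcal S)-\Delta$. Then $\mathbb E_\mu\eta\eta^\star=\beta-\alpha\Delta/s$, and so
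$$\mathbb E_\mu(\eta-\eta^\star)^2\le2\alpha\Delta/s.$$
The total variation hypothesis of Theorem 3.6 therefore holds whenever $\Delta\le\alpha s/5000$.

## 4 Discussions and Future Works

When each changed coordinate is charged, transport cost and verification cost trade against each other. For product generators with fixed pass rate and coverage, the best worst-case order of edits takes $\Theta(n)$ calls. An exact output costs only a constant factor more than one with total variation error $\alpha/100$.

Two logarithmic gaps remain in Corollary 3.7. One is $\ln(e\sqrt n/r)$, at intermediate edit budgets. The other is $L$, for deterministic verifiers with small $s$. SLR also uses independence essentially and needs the whole draft. Our results do not bound edits to the decoded text of a general autoregressive model, and we report no experiments.

## References

- P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.
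- S. Beigi, O. Etesami, M. Mahmoody, A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. *ISAAC*, 2025. arXiv:2509.21502.
- J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.
- J. Chen, M. Jordan, M. Wainwright. HopSkipJumpAttack: a query-efficient decision-based attack. *IEEE S&P*, 2020. arXiv:1904.02144.
- R. Eldan, G. Kindler, N. Lifshitz, D. Minzer. Isoperimetric inequalities made simpler. Preprint, 2022.
- O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. *SODA*, 2020. arXiv:1907.05401.
- R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 2014.
- S. Mahloujifar, M. Mahmoody. Can adversarially robust learning leverage computational hardness? *ALT*, 2019. arXiv:1810.01407.
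- K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.
- A. Mukherjee, M. Bullo, D. Basu, D. Gündüz. Test-time verification via optimal transport: coverage, ROC, & sub-optimality. arXiv:2510.18982, 2025.

# Appendix

## A Literature Review

**Computational concentration.** Mahloujifar and Mahmoody (2019) introduced the problem of efficiently finding a nearby point of a large set. Etesami et al. (2020) reach distance $O(\sqrt{n\ln(1/(s\delta))})$ with probability $1-\delta$, in time $\mathrm{poly}(n/(s\delta))$. Their output law is not prescribed, so it need not obey a coverage constraint. Their lower bounds concern algorithms whose calls are non-adaptive or stay near the input.

**Algorithmic transport.** The closest work is that of Beigi et al. (2025). They transport a product measure exactly, one coordinate at a time, by matching $t$ source samples to $t$ conditional target samples. The entry in Table 1 is our count for their method. A conditional sample costs up to $1/s$ calls on average, and the matching error on a fair bit has order $t^{-1/2}$. Reaching $O(\sqrt n)$ edits thus takes $t$ of order $n$ at each of the $n$ coordinates. Their algorithm and that of Etesami et al. are online, while SLR is not.

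**Borrowed techniques.**

- Lemma 3.1 is a form of flow decomposition.
- Lemma 3.2 follows the coordinate-by-coordinate argument behind Marton's inequality.
- Lemma 3.3 integrates the Margulis–Russo formula. Using random restrictions to expose linear structure appears in Eldan et al. (2022).
- Lemma 3.4 uses the multilevel differences of Blanchet and Glynn (2015), and the entropic level-one inequality (Impagliazzo et al., 2014).
- Estimating a direction from accept/reject answers is common in black-box attacks (Chen et al., 2020).
- The lower bound compares hypotheses one coordinate at a time, following Assouad (1983).

## B Algorithm Pseudo-codes

For a pattern $P$, take $B_j,N_j,g_j$ from Lemma 3.4 with $k=|U|$. Put $\Lambda\triangleq\sum_{P,j}\omega(P)B_j$.

**Algorithm 1: SLR.** The input is a draft $X$.

1. With probability $1-\alpha$, return $X$. Otherwise set $x\leftarrow X$.
2. Repeat, choosing exactly one action in each round:
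   - With probability $1/(1+\Lambda)$, call the verifier at $x$, and return $x$ if it accepts.
   - With probability $\omega(P)B_j/(1+\Lambda)$, set $x\leftarrow\mathrm{Move}(x,P,j)$.

The *maximal variant* is for $f=\mathbf 1_{\mathcal S}$ with $s$ known. After step 1 it returns $X$ if $X\in\mathcal S$. In step 2 it returns an accepted $x$ only with probability $1-s$.

**Algorithm 2: $\mathrm{Move}(x,P,j)$.**

1. Draw $x'$ and $\sigma$. Call the verifier at $y^\tau$ for a uniform $\tau$. If it rejects, return $x$.
2. Call fresh uniform probes until $N_j$ are accepted. Build $g_j$ from their indices.
3. With probability $g_j(\sigma)_-/B_j$, run the walk of Lemma 3.2 for $g_j$ from $\sigma$ to its endpoint $\sigma'$, and return $x^{\sigma'}$. Otherwise return $x$.

## C Auxiliary Lemmas

### C.1 From Flows to Walks (Proof of Lemma 3.1)

The walk never visits a state with $W=0$, so discard those states. Let $M(x,y)=\Phi(x,y)/W(x)$. In row-vector notation, the hypothesis says $W=b^-+WM$. Iterating gives $\sum_{t\ge0}b^-M^t\le W$.

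The left side is the occupation measure. It is finite, so the walk stops almost surely. The measure of the final position is at most $W\cdot b^+/W=b^+$. Summing the hypothesis over $x$ shows that $b^-$ and $b^+$ have equal mass, so this measure equals $b^+$. ∎

### C.2 Transport in a Cube (Proof of Lemma 3.2)

Write the martingale decomposition $g(\sigma)=\sum_i\sigma_i\theta_i$, where $\theta_i=\mathbb E[\sigma_ig\mid\sigma_1,\dots,\sigma_{i-1}]$. Send flow $2^{-k}(\sigma_i\theta_i)_-$ from $\sigma$ to its neighbour in direction $i$.

Since $\theta_i$ does not depend on $\sigma_i$, the reverse flow is $2^{-k}(\sigma_i\theta_i)_+$. The net inflow at $\sigma$ is therefore $2^{-k}g(\sigma)$, and Lemma 3.1 applies with $b^\pm=2^{-k}g_\pm$. The integrated length is at most the total flow, which is
$$\tfrac12\sum_i\mathbb E|\theta_i|\le\tfrac12\Big(k\sum_i\mathbb E\theta_i^2\Big)^{1/2}=\tfrac12\sqrt k\,\|g\|_2 .\qquad∎$$

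### C.3 Linear Decomposition (Proof of Lemma 3.3)

With $\tau$ uniform, $a\langle v,\sigma\rangle=\sum_{i\in U}\mathbb E_\tau[F(\tau)\tau_i\sigma_i]$.

Let $\Psi(\rho_1,\dots,\rho_n)$ be the mean of $f$ at a response whose $i$-th coordinate comes from $x$ with probability $\rho_i$ and from $x'\sim\mu$ otherwise, independently. This function is multilinear, with $\Psi(\mathbf 1)=f(x)$ and $\Psi(\mathbf 0)=s$.

Under $\mathbb P_\rho$, each coordinate of $y^\tau$ independently comes from $x$ with probability $\rho^2+\rho(1-\rho)=\rho$. A paired coordinate $i$ comes from $x$ exactly when $\tau_i\sigma_i=1$. Hence
$$\mathbb E_\rho\big[\mathbf 1\{i\in U\}F(\tau)\tau_i\sigma_i\big]=\rho(1-\rho)\,\partial_i\Psi(\rho,\dots,\rho).$$
Summing over $i$ and integrating against $d\rho/(\rho(1-\rho))$ gives $\Psi(\mathbf 1)-\Psi(\mathbf 0)$. ∎

### C.4 Bounded Unbiased Estimates (Proof of Lemma 3.4)

**Construction.** Let $J\ge0$ be the least integer with $2^J\ge k/L$. Set
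$$M_0=k,\qquad M_j=\sqrt L\;2^{3(J-j)/4}\quad(1\le j\le J).$$
Given $2^j$ points with average $\bar z_j$, let $h_j=\langle\bar z_j,\cdot\rangle$. Let $H_j$ be $h_j$ clipped to $[-M_j,M_j]$, and let $e_j=h_j-H_j$. Note that $e_0=0$. Define
$$g_j=\tfrac12\big(H'_{j-1}+H''_{j-1}\big)-H_j\quad(1\le j\le J),\qquad g_{J+1}=H_J,$$
where the primes refer to the two halves of the $2^j$ points.

These functions are odd, and their expectations telescope to $\mathbb EH_0=\langle v,\cdot\rangle$. We take $N_j=2^{j\wedge J}$, $B_j=M_{j-1}+M_j$ for $j\le J$, and $B_{J+1}=M_J$.

**Cost.** We have $\sum_jB_jN_j\le3\sum_{j=0}^JM_j2^j$, and the term $j=0$ equals $k$. If $J\ge1$, then $2^J<2k/L$, and the other terms sum to at most $\sqrt L\,2^J\sum_{i\ge0}2^{-i/4}\le14k$. Since $N_j\ge1$, the cost bound follows.

**Norms.** By the variational formula for relative entropy,
$$|v|^2=\mathbb E\langle v,z\rangle\le\ell+\sum_i\ln\cosh v_i\le\ell+|v|^2/2,$$
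so $|v|^2\le2\ell$.

The centred points have norm at most $2\sqrt k$. In the expansion of the fourth moment, only terms with paired indices survive. This gives $\mathbb E|\bar z_j-v|^4\le48k^24^{-j}$. Since $k\le L2^J$,
$$\mathbb E|\bar z_j|^4\le C(\ell^2+L^2)\,4^{J-j}.$$

Pointwise, $|e_j|\le h_j^4/M_j^3$. Khintchine's inequality gives $\|h_j^4\|_2\le C|\bar z_j|^4$. Hence, for $j\ge1$,
$$\mathbb E\|e_j\|_2\le C(\ell^2+L^2)L^{-3/2}\,2^{-(J-j)/4}.$$
For $j\le J$ the linear parts of $g_j$ cancel, leaving $g_j=e_j-\frac12(e'_{j-1}+e''_{j-1})$. The sum of these norms is thus bounded by a geometric series. Finally,
$$\mathbb E\|g_{J+1}\|_2\le\mathbb E|\bar z_J|\le\sqrt{2\ell+L}\le2(\ell^2+L^2)L^{-3/2}.\qquad∎$$

## D Exactness, Calls and Edits of SLR (Proof of Theorem 3.5)

It suffices to treat $m=n$. For smaller $m$, regard each block as one coordinate, and note that changing a block changes at most $2n/m$ original coordinates.

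**One move from $\mu$.** Fix $(P,j)$, let $x\sim\mu$, and let $\tilde x=\mathrm{Move}(x,P,j)$. The pairs $(x_i,x_i')$ are independent, and each is exchangeable. Hence the indexed family $\mathcal C=(x^\tau,y^\tau)_\tau$ is independent of $\sigma$, and each $y^\tau$ has law $\mu$.

Given $\mathcal C$, the first probe passes with probability $a$. The accepted indices are then i.i.d. from $p$. Neither depends on $\sigma$, so given $\mathcal C$ and $g_j$, the cube walk starts from the measure $2^{-k}(g_j)_-/B_j$. By Lemma 3.2, for every $\varphi:\mathcal Y\to\mathbb R$,
$$B_j\,\mathbb E[\varphi(\tilde x)-\varphi(x)]=\mathbb E\big[a\,g_j(\sigma)\varphi(x)\big],\tag{2}$$
$$B_j\,\mathbb E\,d(x,\tilde x)\le\tfrac12\sqrt k\;\mathbb E\big[a\|g_j\|_2\big].\tag{3}$$
Summing (2) with Lemmas 3.4 and 3.3 gives
$$\sum_{P,j}\omega(P)B_j\,\mathbb E[\varphi(\tilde x)-\varphi(x)]=\mathbb E_\mu[(f-s)\varphi].\tag{4}$$

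**Exactness.** Define
$$\Phi(x,y)=\mu(x)\sum_{P,j}\omega(P)B_j\,\mathbb P\big(\mathrm{Move}(x,P,j)=y\big).$$
By (4), its net inflow is $(f-s)\mu$. For SLR, take $(b^-,b^+)=(s\mu,f\mu)$. For the maximal variant, take $(b^-,b^+)=(s(1-f)\mu,(1-s)f\mu)$. In both cases $b^+-b^-=(f-s)\mu$.

Add a loop of weight $\mu(x)-b^+(x)$ at each $x$. Lemma 3.1 then applies with $W=(1+\Lambda)\mu$, and its walk is step 2 of Algorithm 1.

The algorithm enters step 2 with measure $(\alpha/s)b^-$, so it leaves with measure $(\alpha/s)b^+$. Adding the drafts returned earlier gives $\nu$ in both variants. The maximal variant changes the draft exactly when it enters step 2, which has probability $\alpha(1-s)$.

Lemma 3.1 also bounds the expected number of rounds begun at $x$ by
$$(\alpha/s)(1+\Lambda)\mu(x).\tag{5}$$

**Calls.** Given the cube, a move makes one call if $a=0$. Otherwise it makes $1+a\cdot N_j/a=1+N_j$ calls in expectation. By (5), Lemma 3.4 and (1),
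$$\mathrm{Calls}\le\alpha+\frac\alpha s\Big(1+\sum_{P,j}\omega(P)B_j(1+N_j)\Big)\le C\,\frac{\alpha n}s .$$

**Edits.** Let $x\sim\mu$ again, so that $\mathbb Ea=s$. When $a>0$, the relative entropy of $p$ satisfies
$$0\le\ell=\mathbb E_p\ln\frac Fa\le\mathbb E_p\ln_+\frac F{\gamma s}+\ln\gamma+\ln_+\frac sa .$$
We have $\ln_+^2t\le t$ and $\mathbb E[a\,\mathbb E_pF]=\mathbb E_\mu f^2\le\gamma s^2$. Therefore
$$\mathbb E[a\ell^2]\le3(s+s\ln^2\gamma+s)\le9sL^2 .$$
Lemma 3.4 now gives $\sum_j\mathbb E[a\|g_j\|_2]\le Cs\sqrt L$. By the triangle inequality, (5), (3) and (1),
$$\mathrm{Edit}\le\frac\alpha s\sum_P\omega(P)\sqrt k\cdot Cs\sqrt L\le C\alpha\sqrt{nL}.$$

**Computation.** The weight $\omega(P)$ is a beta integral that depends only on the three label counts, so $(P,j)$ can be sampled in polynomial time. Each $g_j$ combines at most three functions of a linear form with integer coefficients of size at most $2n$. Dynamic programming therefore computes the values $\theta_i$ of Lemma 3.2 in polynomial time. The bound on calls also bounds the number of rounds, and the bound on edits counts every step of every cube walk. ∎

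## E Calls Needed to Save Edits (Proof of Theorem 3.6)

Put $\kappa=\sqrt n/r\ge1$ and $K=10^5$, and set
$$T=K\kappa\ln(e\kappa),\qquad \varepsilon=T^{-2},\qquad N=\frac{r^2}{K^2\ln(e\kappa)} .$$
For large $n$ we have $1/n\le N\le n$.

### E.1 The Hard Verifiers

Draw $w_1,\dots,w_n$ independently with uniform signs. Let $|w_i|=T$ with probability $\varepsilon$, and $|w_i|=1$ otherwise. Put $\tilde w_i=w_i\mathbf 1\{|w_i|=1\}$, and define
$$u(y)=\frac{\langle w,y\rangle}{\sqrt n},\qquad \tilde u(y)=\frac{\langle\tilde w,y\rangle}{\sqrt n},\qquad f_w=s\big(1+\tfrac12\sin u\big),\qquad\chi_w=\sin\tilde u .$$
By oddness, $f_w\in\mathcal V_{\rm rand}$ and $\mathbb E_\mu\chi_w=0$.

The coordinates of weight $T$ are decoys. A sampler that edits only where its evidence is unusually strong mostly edits decoys, and those edits do not change the test function $\chi_w$.

Let $\delta=\varepsilon(1-\cos(T/\sqrt n))\le1/(2n)$. Let $\delta'=(1-\varepsilon)(1-\cos(2/\sqrt n))$, which lies in $[1.4/n,2/n]$ for large $n$. By independence,
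$$\mathbb E_w\mathbb E_\mu[\sin u\sin\tilde u]=\tfrac12\big[(1-\delta)^n-(1-\delta-\delta')^n\big]\ge\tfrac12\big[\tfrac12-e^{-1.4}\big]\ge\tfrac18 .$$
The target of $f_w$ is $\nu_w=(1+\frac\alpha2\sin u)\mu$. Hence
$$\mathbb E_w\mathbb E_{\nu_w}\chi_w\ge\alpha/16.\tag{6}$$

### E.2 The Gain from One Edit

Define the *load* of a run as the number of accepted calls plus $s$ times the number of all calls.

**Lemma E.1 (Gain per Edit).** *Run a sampler on $f_w$, with $w$ drawn as above. Suppose it returns $Z=X$ as soon as its load exceeds $N$. Then*
$$\mathbb E[\chi_w(Z)-\chi_w(X)]\le\left(\frac2n+\frac{16}{\sqrt n}\Big(\frac{\ln T}T+\frac{NT}n\Big)\right)\mathbb E\,d(X,Z).$$

*Proof.* Let $\xi=Z-X\in\{0,\pm2\}^n$ and $A=\int_0^1\cos\tilde u(X+t\xi)\,dt$. Let $A_i$ be the same integral with $\tilde w_i$ replaced by $0$. Then $|A_i|\le1$ and $|A-A_i|\le n^{-1/2}$, so
$$\chi_w(Z)-\chi_w(X)=\frac A{\sqrt n}\sum_i\tilde w_i\xi_i\le\frac{2\,d(X,Z)}n+\frac1{\sqrt n}\sum_i\tilde w_i\xi_iA_i.\tag{7}$$

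Fix $i$. Condition on $X$, on the sampler's coins, and on all weights except $w_i$. Then $\xi_iA_i$ depends only on the sequence $o$ of answers. For real $t$, let $p_t(o)$ be the probability of $o$ when $w_i=t$. We have
$$\mathbb E[\tilde w_i\xi_iA_i]\le(1-\varepsilon)\sum_{o:\,\xi_i\ne0}|p_1(o)-p_{-1}(o)|.\tag{8}$$

Fix $o$ in this sum, so that its load is at most $N$. Put $\psi(t)=\ln p_t(o)$. We bound each factor $q$ of $p_t(o)$ using $|(\ln q)''|\le|q''|/q+(q'/q)^2$. An accepted call contributes at most $2/n$, because $f_w\ge s/2$. A rejected call contributes at most $4s/n$, because $1-f_w\ge1/4$. Thus $|\psi''|\le4N/n$ everywhere.

Suppose $p_1\ge p_{-1}$. The other case is symmetric, with $-T$ in place of $T$. Put $\lambda=\frac12(\psi(1)-\psi(-1))\ge0$, so that $p_1-p_{-1}\le2\lambda p_1$. The remainder formula for linear interpolation at $\pm1$ gives
$$\psi(T)\ge\psi(1)+\lambda(T-1)-2NT^2/n .$$
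We also have $T-1\ge T/2$ and $\ln(p_T/p_1)\le2\ln T+\varepsilon p_T/p_1$. Together these give
$$p_1-p_{-1}\le\frac4T\Big[\Big(2\ln T+\frac{2NT^2}n\Big)p_1+\varepsilon p_T\Big].$$

Let $\bar p=\frac{1-\varepsilon}2(p_1+p_{-1})+\frac\varepsilon2(p_T+p_{-T})$ be the probability of $o$ averaged over $w_i$. Since $2\ln T\ge1$,
$$(1-\varepsilon)|p_1-p_{-1}|\le16\Big(\frac{\ln T}T+\frac{NT}n\Big)\bar p .$$
So the right side of (8) is at most $16(\ln T/T+NT/n)\,\mathbb P(\xi_i\ne0)$. Remove the conditioning, sum over $i$, and apply (7). ∎

### E.3 Concluding the Proof

Suppose a sampler satisfies the hypotheses and has $\mathrm{Calls}\le\alpha N/(500s)$ on every verifier of the class. Truncate it by returning $X$ as soon as the load exceeds $N$, and call the new output $Z'$. We claim that, when the truncated sampler is run on $f_w$,
$$\mathbb E[\chi_w(Z')-\chi_w(X)]\ge\frac\alpha{50},\qquad \mathbb E\,d(X,Z')\le\frac{2\alpha n}r.\tag{9}$$

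**Randomized verifiers.** By (6) and the total variation hypothesis, $\mathbb E\chi_w(Z)\ge\alpha/16-\alpha/50>\alpha/25$. Each call accepts with probability at most $3s/2$, so the expected load is at most $\frac52s$ times the expected number of calls. By Markov's inequality, truncation occurs with probability at most $\alpha/200$.

Since $|\chi_w|\le1$, the first expectation in (9) is at least $3\alpha/100$. Truncation cannot increase the edits, so the second is at most $\alpha n/r$.

**Deterministic verifiers.** We may assume that no call is repeated. Given $w$, form $\mathcal S'$ by including each $y$ independently with probability $f_w(y)$. A run on $\mathcal S'$ then has the same law as a run on $f_w$.

Put $M=s2^n$. Obtain $\mathcal S$, of size exactly $M$, by adding or deleting uniformly random points. Because $M\le2^{n-1}$, each point changes status with conditional probability at most $\big||\mathcal S'|-M\big|/M$. This has mean at most $M^{-1/2}$, since $|\mathcal S'|$ has mean $M$ and variance at most $M$ given $w$.

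The truncated sampler makes at most $N/s+1\le2n/s$ calls. Its runs on $\mathcal S'$ and $\mathcal S$ therefore differ with probability at most
$$\zeta\triangleq(2n/s)M^{-1/2}\le2n\,2^{-5n/16}.$$
Given $w$, the target density for $\mathcal S$, averaged over $\mathcal S$, differs from that of $\nu_w$ by at most $M^{-1/2}/s\le\zeta$.

The sampler's guarantees hold on $\mathcal S$. Passing to $\mathcal S'$ changes the expected gain, the expected edits and the bound on the expected load by $O(n\zeta)$ each. As $N\ge1/n$, the estimates of the randomized case hold with an error $O(n^2\zeta)=o(\alpha)$. This proves (9) for large $n$.

**Contradiction.** Lemma E.1 and (9) give
$$\frac1{50}\le\frac4r+32\kappa\Big(\frac{\ln T}T+\frac{NT}n\Big).$$
Our parameters satisfy $\kappa NT/n=1/K$ and $\kappa\ln T/T\le(\ln K+2)/K$. Since $r\ge400$, the right side is at most $0.01+32(\ln K+3)/K<0.015$, a contradiction. Hence some verifier of the class has
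$$\mathrm{Calls}>\frac{\alpha N}{500\,s}=\frac1{500K^2}\cdot\frac\alpha s\cdot\frac{r^2}{\ln(e\sqrt n/r)} .\qquad∎$$
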